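# A Direct Derivation of the PIE Representation and Stability Test for Linear 1D PDEs with Constant Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jagt and Peet showed that a linear 1D Partial Differential Equation (PDE) with constant delay is equivalent to a Partial Integral Equation (PIE), provided the boundary conditions determine the state from its highest spatial derivative. They deduced an operator inequality that is sufficient for exponential stability. Their proof converts a 1D and a 2D subsystem separately and then closes a feedback loop. In this paper, we obtain the same PIE and the same stability bound from a single substitution. The history of the state is a path in the space of functions that satisfy the boundary conditions, so these conditions need to be solved only once. No subsystems, interconnection formulae or earlier conversion theorems are used. We also specify the norms in which solutions must be differentiable for the equivalence to hold. Finally, we apply the same substitution to coupled ODE-PDE systems with several constant delays and well-posed boundary conditions.

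## I. INTRODUCTION

We study linear Partial Differential Equations (PDEs) on an interval whose evolution depends on the state at an earlier time. An example is the reaction-diffusion equation

$$
u_t(t,x)=u_{xx}(t,x)+10u(t,x)-3u(t-\tau,x),\qquad u(t,0)=u(t,1)=0 .
$$

The state of this system consists of the profile $u(t)$ and its history $\phi(t,s)=u(t-\tau s)$, $s\in[0,1]$. Stability can be certified by a quadratic functional of $(u,\phi)$ that decreases along solutions, and the search for such a functional can be posed as an operator inequality [2]. However, this inequality involves unbounded operators. It is also required only on those states that satisfy the Boundary Conditions (BCs) and the constraint $\phi(0)=u$.

A Partial Integral Equation (PIE) removes both obstacles. It has the form $\mathcal T\dot w=\mathcal Aw$, where $w$ is unconstrained and $\mathcal T,\mathcal A$ are bounded Partial Integral (PI) operators. PIEs were constructed for 1D PDEs in [3], for Ordinary Differential Equations (ODEs) with delay in [4], and for ODE-PDE systems in [5].

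PDEs with delay were treated by Jagt and Peet [1]. They split the system into a 1D PDE and a 2D transport equation with infinite-dimensional inputs and outputs. They convert each part to a PIE [1, Lem. 4–7], prove that an interconnection of PIEs is a PIE [1, Prop. 9], and so obtain the representation [1, Cor. 10] and a stability test [1, Prop. 1]. For ODE-PDE systems, their appendices use conversion theorems from [4] and [5], two further lemmas, and two applications of a larger interconnection formula.

Later work has shortened the construction for systems without delay. In [7] and [8], $\mathcal T$ is described as the inverse of the highest derivative, and $\mathcal A$ as the right-hand side of the PDE composed with $\mathcal T$. We adopt this description. In [6], multivariate inverses are built as products of univariate ones, for homogeneous BCs imposed separately in each direction. That construction accounts for histories with $\phi(0)=0$, but its class of systems includes neither the coupling $\phi(0)=u$ nor feedback through $\phi(1)$. We know of no proof for PDEs with delay other than the one in [1].

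In this paper, we do not split the system. Let $X_B$ be the space of profiles that satisfy the BCs, and let $\mathcal T_1$ be the inverse of $\partial_x^2$ on $X_B$. A history is a path in $X_B$, and $u$ is its starting point. A path is determined by its starting point and its derivative, so every admissible state is given exactly once by

$$
u=\phi(0),\qquad \phi(s)=\mathcal T_1\Big(v+\int_0^s\psi(\sigma)\,d\sigma\Big), \tag{1}
$$

with $v$ and $\psi$ arbitrary square-integrable functions. Substituting (1) in the dynamics gives the PIE. For ODE-PDE systems, we append the boundary signal to the state, so that histories are again paths in one fixed space. Apart from the transport equations, every term that involves the ODE or the boundary has finite rank, and can be recognized as a PI operator without computing its kernel.

The ingredients are known. Vector-valued histories are standard in the semigroup theory of delay equations [9]. The operator $\mathcal T_1$ is a classical Green's operator [10, Sec. XIV.3], and we derive it by the Taylor expansion used in [3]. For finite-dimensional states, with $\mathcal T_1$ replaced by the identity, (1) is the substitution of [4]. The final Lyapunov estimate is that of [1]. Our contribution is to show that (1) can replace all of the subsystem and interconnection results in the proof.

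## II. PROBLEM FORMULATION

### A. Notation

Let $L:=L_2([a,b];\mathbb R^n)$ and $H^2:=H^2([a,b];\mathbb R^n)$. An *isomorphism* is a bounded linear bijection with bounded inverse. For matrix-valued $R_0\in L_\infty$ and $R_1,R_2\in L_2$, the associated *3-PI operator* is

$$
(\Pi\{R_0,R_1,R_2\}v)(x):=R_0(x)v(x)+\int_a^xR_1(x,\theta)v(\theta)\,d\theta+\int_x^bR_2(x,\theta)v(\theta)\,d\theta .
$$

For a separable Hilbert space $X$, we write $L_2(0,1;X)$ and $H^1(0,1;X)$ for the Lebesgue and Sobolev spaces of $X$-valued functions of $s\in[0,1]$. Bounded operators commute with integration in $s$. We also use the fundamental theorem of calculus [11, Sec. 5.9.2]: the elements of $H^1(0,1;X)$ are exactly the functions

$$
\phi(s)=\phi(0)+\int_0^s\phi_s(\sigma)\,d\sigma,\qquad \phi(0)\in X,\quad \phi_s\in L_2(0,1;X), \tag{2}
$$

and $\|\phi(0)\|_X+\|\phi_s\|_{L_2}$ is an equivalent norm.

### B. Objectives and Approach

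Fix $\tau>0$, $A,A_d\in L_\infty([a,b];\mathbb R^{n\times3n})$ and $B\in\mathbb R^{2n\times4n}$. For $u\in H^2$, let

$$
Fu:=A\begin{bmatrix}u\\u_x\\u_{xx}\end{bmatrix},\qquad
F_du:=A_d\begin{bmatrix}u\\u_x\\u_{xx}\end{bmatrix},\qquad
\Lambda u:=\begin{bmatrix}u(a)\\u(b)\\u_x(a)\\u_x(b)\end{bmatrix}.
$$

The BCs define the closed subspace $X_B:=\{u\in H^2\mid B\Lambda u=0\}$, and the Delayed PDE (DPDE) is

$$
\dot u(t)=Fu(t)+F_du(t-\tau),\qquad u(t)\in X_B .
$$

As in [1], solutions are defined through the pair $y=(u,\phi)$, where $\phi(t,s)$ stands for $u(t-\tau s)$. Define

$$
Y:=\{(u,\phi)\in X_B\times H^1(0,1;X_B)\mid \phi(0)=u\},\qquad Z:=L\times L_2(0,1;L),
$$

each with its product Hilbert norm, so that $Y$ embeds continuously in $Z$. The DPDE becomes

$$
\dot y(t)=\mathcal Fy(t),\qquad \mathcal F\begin{bmatrix}u\\ \phi\end{bmatrix}:=\begin{bmatrix}Fu+F_d\phi(1)\\-\phi_s/\tau\end{bmatrix}. \tag{3}
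$$

Our goal is to show that (3) is equivalent to the PIE

$$
\tfrac{d}{dt}\big(\mathcal Tw(t)\big)=\mathcal Aw(t), \tag{4}
$$

where $\mathcal T,\mathcal A:Z\to Z$ are the operators of [1], recalled in Block 1.

---

**Block 1.** The operators $\mathcal T$ and $\mathcal A$, defined when $BH$ is invertible.

$$
K(x):=\begin{bmatrix}I&(x-a)I\end{bmatrix},\qquad
H:=\begin{bmatrix}I&0\\I&(b-a)I\\0&I\\0&I\end{bmatrix},\qquad
Q(\theta):=\begin{bmatrix}0\\(b-\theta)I\\0\\I\end{bmatrix},
$$

$$
T_2(x,\theta):=-K(x)(BH)^{-1}BQ(\theta),\qquad T_1(x,\theta):=(x-\theta)I+T_2(x,\theta),
$$

$$
\mathcal T_1:=\Pi\{0,T_1,T_2\},\qquad \mathcal T_1':=\Pi\{0,\partial_xT_1,\partial_xT_2\},
$$

$$
\mathcal A_{11}v:=A\begin{bmatrix}\mathcal T_1v\\ \mathcal T_1'v\\ v\end{bmatrix},\qquad
\mathcal A_{11,d}v:=A_d\begin{bmatrix}\mathcal T_1v\\ \mathcal T_1'v\\ v\end{bmatrix},
$$

$$
\mathcal T\begin{bmatrix}v\\ \psi\end{bmatrix}:=\begin{bmatrix}\mathcal T_1v\\ \mathcal T_1v+\int_0^s\mathcal T_1\psi(\sigma)\,d\sigma\end{bmatrix},\qquad
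\mathcal A\begin{bmatrix}v\\ \psi\end{bmatrix}:=\begin{bmatrix}(\mathcal A_{11}+\mathcal A_{11,d})v+\int_0^1\mathcal A_{11,d}\psi(\sigma)\,d\sigma\\ -\mathcal T_1\psi(s)/\tau\end{bmatrix}.
$$

---

**Definition 1 (Solutions).** A *solution* of (3) is a map $y:[0,\infty)\to Y$ that is differentiable in the norm of $Z$ and satisfies (3) for all $t\ge0$. It is *regular* if it is differentiable in the norm of $Y$.

A *solution* of (4) is a map $w:[0,\infty)\to Z$ such that $\mathcal Tw$ is differentiable in $Z$ and (4) holds for all $t\ge 0$. It is *regular* if $w$ itself is differentiable in $Z$, in which case (4) reads $\mathcal T\dot w=\mathcal Aw$.

**Theorem 2.** *Suppose that $BH$ is invertible, and let $\mathcal D(u,\phi):=(u_{xx},\phi_{sxx})$.*

1. *The operator $\mathcal T$ is an isomorphism from $Z$ onto $Y$ with inverse $\mathcal D$, and $\mathcal F\mathcal T=\mathcal A$.*

2. *A map $w$ is a solution of (4) with initial state $w_0$ if and only if $\mathcal Tw$ is a solution of (3) with initial state $\mathcal Tw_0$. A $Y$-valued map $y$ is a solution of (3) with initial state $y_0\in Y$ if and only if $\mathcal Dy$ is a solution of (4) with initial state $\mathcal Dy_0$. Both statements also hold for regular solutions.*

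3. *Suppose that $\epsilon,\alpha>0$ and a bounded operator $\mathcal P=\mathcal P^*$ on $Z$, for instance a PI operator, satisfy*
$$
\mathcal P\succeq\epsilon^2I,\qquad \mathcal A^*\mathcal P\mathcal T+\mathcal T^*\mathcal P\mathcal A\preceq-2\alpha\,\mathcal T^*\mathcal P\mathcal T, \tag{5}
$$
*with adjoints taken in $Z$. Then every solution of (3) satisfies*
$$
\|y(t)\|_Z\le\frac{\sqrt{\|\mathcal P\|}}{\epsilon}\,\|y(0)\|_Z\,e^{-\alpha t},\qquad t\ge0 .
$$

Part 2 for regular solutions is [1, Cor. 10], and Part 3 is [1, Prop. 1 and Cor. 12]. The definition of a DPDE solution in [1] does not name the norm of differentiation. Remark 5 shows that [1, Cor. 10] needs the norm of $Y$ and fails for that of $Z$. Part 3 holds with either norm.

We prove Parts 1 and 2 in Section III and Part 3 in Section IV. Section V treats the ODE-PDE systems from the appendices of [1].

## III. A PIE REPRESENTATION BY SUBSTITUTION

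We first parameterize the space $X_B$, then the paths in this space, and finally substitute in the dynamics.

### A. Solving the Boundary Conditions

**Lemma 3.** *If $BH$ is invertible, then $\mathcal T_1:L\to X_B$ is an isomorphism with inverse $\partial_x^2$. Moreover, $F\mathcal T_1=\mathcal A_{11}$ and $F_d\mathcal T_1=\mathcal A_{11,d}$.*

*Proof.* Fix $v\in L$. The functions $u\in H^2$ with $u_{xx}=v$ are given, for $c\in\mathbb R^{2n}$, by

$$
u(x)=K(x)c+\int_a^x(x-\theta)v(\theta)\,d\theta,\qquad u_x(x)=K'(x)c+\int_a^xv(\theta)\,d\theta .
$$

Setting $x=a$ and $x=b$ gives $\Lambda u=Hc+\int_a^bQv\,d\theta$. Hence exactly one of these functions lies in $X_B$, namely the one with $c=-(BH)^{-1}B\int_a^bQv\,d\theta$. For this $c$, the two formulae read $u=\mathcal T_1v$ and $u_x=\mathcal T_1'v$.

Thus $\mathcal T_1$ inverts the bounded map $\partial_x^2:X_B\to L$, and $(u,u_x,u_{xx})=(\mathcal T_1v,\mathcal T_1'v,v)$. The kernels are bounded, so $\mathcal T_1$ is bounded into $H^2$. Multiplying this triple by $A$ and by $A_d$ gives the last two identities. ∎

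### B. Parameterizing the History

The next lemma involves neither the spatial variable nor the BCs, so we can reuse it in Section V.

**Lemma 4.** *Let $S:W\to X$ be an isomorphism of separable Hilbert spaces. Then*

$$
u=Sv,\qquad \phi(s)=S\Big(v+\int_0^s\psi(\sigma)\,d\sigma\Big)
$$

*defines an isomorphism $(v,\psi)\mapsto(u,\phi)$ from $W\times L_2(0,1;W)$ onto $\{(u,\phi)\in X\times H^1(0,1;X)\mid\phi(0)=u\}$. Its inverse is given by $v=S^{-1}u$ and $\psi=S^{-1}\phi_s$.*

*Proof.* By (2), the map $(u,\phi)\mapsto(u,\phi_s)$ is an isomorphism from the second space onto $X\times L_2(0,1;X)$. Now write $u=Sv$ and $\phi_s=S\psi$, and take $S$ out of the integral in (2). ∎

### C. Substituting in the Dynamics

*Proof of Theorem 2, Parts 1 and 2.* By Lemma 3, we may take $S=\mathcal T_1$ in Lemma 4. The resulting map is (1), which is the operator $\mathcal T$ of Block 1. Hence $\mathcal T:Z\to Y$ is an isomorphism with inverse $\mathcal D$. For $w=(v,\psi)$, substituting (1) in the definition of $\mathcal F$ gives

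$$
\mathcal F\mathcal Tw=\begin{bmatrix}F\mathcal T_1v+F_d\mathcal T_1\big(v+\int_0^1\psi(\sigma)\,d\sigma\big)\\-\mathcal T_1\psi/\tau\end{bmatrix}=\mathcal Aw,
$$

where the last step uses the identities of Lemma 3. This proves Part 1.

By Part 1, the relations $y=\mathcal Tw$ and $w=\mathcal Dy$ are equivalent. They match $Z$-valued maps with $Y$-valued maps one-to-one, and likewise their initial states. Under this matching, (3) and (4) have the same left-hand side and the same right-hand side. Since $\mathcal T:Z\to Y$ and its inverse are bounded, $w$ is differentiable in $Z$ exactly when $y$ is differentiable in $Y$. This proves Part 2. ∎

**Remark 5.** Differentiability of $y$ in $Z$ does not imply differentiability of $\mathcal Dy$. Take $A=A_d=0$ and $0\ne f\in X_B$, and set

$$
u(t)=0,\qquad \phi(t,s)=\max\{s-t/\tau,0\}\,f .
$$

By dominated convergence, this is a solution of (3). However, $\psi=\phi_{sxx}$ equals $f_{xx}\neq0$ for $s>t/\tau$ and vanishes for $s<t/\tau$. Therefore $\|\psi(t+h)-\psi(t)\|=\sqrt{h/\tau}\,\|f_{xx}\|$ for $0\le t<t+h\le\tau$, and $\psi$ is not differentiable. The form (4) of the PIE, which is also used in [6] and [8], accommodates such solutions.

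## IV. STABILITY OF THE DELAYED PDE

The stability bound now follows from the usual Lyapunov argument, as in [1, Thm. 11]. We differentiate only $y$, so the solution need not be regular.

*Proof of Theorem 2, Part 3.* Let $y$ be a solution of (3), and let $w=\mathcal Dy$. By Part 1, $y=\mathcal Tw$ and $\dot y=\mathcal Aw$. Hence $V(t):=\langle y(t),\mathcal Py(t)\rangle_Z$ is differentiable, and (5) gives

$$
\dot V=\langle w,(\mathcal A^*\mathcal P\mathcal T+\mathcal T^*\mathcal P\mathcal A)w\rangle_Z\le-2\alpha V .
$$

By the mean value theorem, $e^{2\alpha t}V(t)$ is nonincreasing. Therefore

$$
\epsilon^2\|y(t)\|_Z^2\le V(t)\le e^{-2\alpha t}V(0)\le e^{-2\alpha t}\|\mathcal P\|\,\|y(0)\|_Z^2 .\qquad ∎
$$

The proof of Theorem 2 is complete. Parts 2 and 3 used only Part 1 and the continuous embedding of $Y$ in $Z$. For a larger class of systems, it is therefore enough to establish Part 1.

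## V. COUPLED ODE-PDE SYSTEMS WITH SEVERAL DELAYS

### A. The Class of Systems

Consider an ODE state $\xi\in\mathbb R^m$, a boundary signal $z\in\mathbb R^p$, and a PDE state $u\in U:=\prod_{i=1}^nH^{d_i}[a,b]$ with orders $d_i\ge0$. Let $Du:=(\partial_x^{d_i}u_i)_{i=1}^n\in L$. For a bounded linear map $\Gamma:U\to\mathbb R^r$ and a matrix $E\in\mathbb R^{r\times p}$, define

$$
X:=\{(\xi,z,u)\in\mathbb R^m\times\mathbb R^p\times U\mid\Gamma u+Ez=0\},\qquad W:=\mathbb R^m\times\mathbb R^p\times L .
$$

Since $z$ is included in the triple, the BCs define a fixed closed subspace. On such triples, let $\pi$ select the first component and let $\rho$ delete the second.

**Definition 6.** The BCs are *well-posed* if, for every $z\in\mathbb R^p$ and $v\in L$, exactly one $u\in U$ satisfies $Du=v$ and $\Gamma u+Ez=0$.

This unique solvability is the property of well-posed BCs on which the construction in [1] relies. Given delays $0=\tau_0<\tau_1<\dots<\tau_N$ and matrices $C_j$, we consider the following system for $\eta(t)=(\xi(t),z(t),u(t))\in X$:

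$$
\frac{d}{dt}\begin{bmatrix}\xi(t)\\u(t)\end{bmatrix}=\sum_{j=0}^NF_j\eta(t-\tau_j),\qquad z(t)=\sum_{j=0}^NC_j\xi(t-\tau_j). \tag{6}
$$

Here each $F_j:\mathbb R^m\times\mathbb R^p\times U\to\mathbb R^m\times L$ has the form

$$
F_j\eta=\Big(0,\ \sum_{i=1}^n\sum_{k=0}^{d_i}A_{jik}\,\partial_x^ku_i\Big)+G_j\eta, \tag{7}
$$

where $A_{jik}\in L_\infty([a,b];\mathbb R^n)$ and $G_j$ is any bounded operator of finite rank.

The operators $G_j$ account for the right-hand side of the ODE, which may contain boundary values and integrals of $u$ and its derivatives. They also account for all terms of the PDE that involve $\xi$, $z$ or boundary values. The delayed ODE-PDE systems in the appendices of [1] thus have the form (6) with $d_i\le2$, once the output of the PDE is written out in the ODE.

Let $\phi_j(t,s)$ stand for $\eta(t-\tau_js)$. We now let $Y$ be the closed subspace of $\mathbb R^m\times U\times H^1(0,1;X)^N$ consisting of those $y=(\xi,u,\phi_1,\dots,\phi_N)$ for which

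$$
\eta:=(\xi,z,u)\in X\quad\text{and}\quad\phi_j(0)=\eta\ \text{ for all } j,\qquad\text{where}\quad z:=C_0\xi+\sum_{j=1}^NC_j\pi\phi_j(1). \tag{8}
$$

As in [1], solutions of (6) are defined through the expanded system $\dot y=\mathcal Fy$, where now

$$
\mathcal Fy:=\Big(F_0\eta+\sum_{j=1}^NF_j\phi_j(1),\ \big(-\partial_s\phi_j/\tau_j\big)_{j=1}^N\Big).
$$

Definition 1 applies with $Z:=\mathbb R^m\times L\times L_2(0,1;W)^N$, in which $Y$ embeds continuously.

### B. PI Operators in 2D

A bounded operator between spaces of the form $\mathbb R^k\times L_2([a,b];\mathbb R^l)$ is *4-PI* if its $L_2$-to-$L_2$ block is 3-PI. By the Riesz representation theorem, its other three blocks automatically have the form prescribed in [1]. Sums of 4-PI operators are 4-PI. Every bounded operator of finite rank is 4-PI as well, since its $L_2$-to-$L_2$ block is an integral operator with a kernel $\sum_i f_i(x)h_i(\theta)^T$, where $f_i,h_i\in L_2$.

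The *2D PI operators* in the appendices of [1] are the maps

$$
\begin{bmatrix}q\\ \psi\end{bmatrix}\mapsto
\begin{bmatrix}\mathcal R_1q+\mathcal R_2\int_0^1\psi\\[2pt]
\mathcal R_3q+\mathcal R_4\psi(s)+\mathcal R_5\int_0^s\psi+\mathcal R_6\int_0^1\psi\end{bmatrix}, \tag{9}
$$

where each $\mathcal R_i$ is 4-PI. The definition in [1] has $\int_s^1$ in the last term, which gives the same class.

### C. A PIE Representation of the Coupled System

For well-posed BCs, define $S:W\to X$ by $S(\xi,z,v):=(\xi,z,u)$, with $u$ as in Definition 6. For $w=(\xi,v,\psi_1,\dots,\psi_N)\in Z$, put

$$
g:=(\xi,z,v),\qquad z:=C_0\xi+\sum_{j=1}^NC_j\Big(\xi+\pi\int_0^1\psi_j\Big), \tag{10}
$$

and define

$$
\mathcal Tw:=\begin{bmatrix}\rho Sg\\[2pt] \big(Sg+S\int_0^s\psi_j\big)_{j=1}^N\end{bmatrix},\qquad
\mathcal Aw:=\begin{bmatrix}\sum_{j=0}^NF_jSg+\sum_{j=1}^NF_jS\int_0^1\psi_j\\[2pt] \big(-S\psi_j(s)/\tau_j\big)_{j=1}^N\end{bmatrix}. \tag{11}
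$$

**Theorem 7.** *Suppose that the BCs of (6) are well-posed. Then $\mathcal T$ and $\mathcal A$ in (11) are 2D PI operators. All three conclusions of Theorem 2 hold for these operators, with $Y$, $Z$, $\mathcal F$ as in this section and*

$$
\mathcal Dy:=(\xi,\ Du,\ S^{-1}\partial_s\phi_1,\ \dots,\ S^{-1}\partial_s\phi_N).
$$

*Proof.* We first solve the BCs. Let $J:L\to U$ integrate the $i$th component $d_i$ times from $a$. Let the columns of $K$ now be a basis of the finite-dimensional polynomial space $\ker D$. The solutions of $Du=v$ are then $u=Jv+Kc$. By uniqueness in Definition 6, the matrix $\Gamma K$ is injective, so it has a left inverse $M$. Solving $\Gamma u+Ez=0$ for $c$ gives

$$
S(\xi,z,v)=\big(\xi,\ z,\ Jv-KM(\Gamma Jv+Ez)\big). \tag{12}
$$

Hence $S$ is an isomorphism, with inverse $(\xi,z,u)\mapsto(\xi,z,Du)$.

Next, apply Lemma 4 to each history. The tuples $(\eta,\phi_1,\dots,\phi_N)\in X\times H^1(0,1;X)^N$ with $\phi_j(0)=\eta$ are parameterized isomorphically by

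$$
\eta=Sg,\qquad \phi_j(s)=S\Big(g+\int_0^s\psi_j\Big),\qquad g=(\xi,z,v)\in W,\quad \psi_j\in L_2(0,1;W).
$$

Since $S$ leaves the first two components unchanged, the formula for $z$ in (8) becomes the one in (10). This formula determines $z$ and leaves $(\xi,v,\psi_1,\dots,\psi_N)$ free. Thus $\mathcal T:Z\to Y$ is an isomorphism with inverse $\mathcal D$. Substituting $\eta$ and $\phi_j$ in $\mathcal F$ gives $\mathcal F\mathcal T=\mathcal A$. This is Part 1, and Parts 2 and 3 follow as before.

It remains to check the PI structure. By (7) and (12), up to bounded operators of finite rank, the $L_2$-to-$L_2$ blocks of $S$, $\rho S$ and $F_jS$ are sums of the maps $v\mapsto\partial_x^k(Jv)_i$ multiplied by bounded functions. For $k=d_i$ this map is $v\mapsto v_i$, and for $k<d_i$ it is

$$
v\mapsto\int_a^x\frac{(x-\theta)^{d_i-k-1}}{(d_i-k-1)!}\,v_i(\theta)\,d\theta .
$$

Hence $S$, $\rho S$ and $F_jS$ are 4-PI. Now write $g=(\xi,0,v)+(0,z,0)$ in (11). By (10), the terms containing $z$ are finite-rank operators applied to $\xi$ and to the integrals $\int_0^1\psi_j$. Both operators in (11) therefore have the form (9), with $q=(\xi,v)$. ∎

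Up to the order of its components, $\mathcal Dy$ is the fundamental state used in [1], which also carries the history of $z$. The identities $\mathcal T=\mathcal D^{-1}$ and $\mathcal A=\mathcal F\mathcal T$ determine the operators from this choice of state. Theorem 7 thus gives the representation in the last corollary of the appendices of [1], in closed form.

The systems with delayed boundary values in [1, Sec. VI] are rewritten there as 1D systems without delay. Whenever the rewritten BCs are well-posed, they fall under the case $N=0$ of Theorem 7.

## VI. AN EXAMPLE

To illustrate (11), we take the final example of [1], in which a delayed ODE drives the boundary of a delayed PDE on $[0,1]$:

$$
\begin{aligned}
\dot\xi(t)&=-\xi(t)+\xi(t-\tau),& z(t)&=\xi(t),\\
u_t(t,x)&=u_{xx}(t,x)+10u(t,x)-3u(t-\tau,x),& u(t,0)&=0,\quad u(t,1)=z(t).
\end{aligned}
$$

Here $F_0\eta=(-\xi,\,u_{xx}+10u)$, $F_1\eta=(\xi,\,-3u)$, $C_0=1$ and $C_1=0$. Solving the BCs gives $S(\xi,z,v)=(\xi,z,xz+\mathcal T_1v)$, where

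$$
(\mathcal T_1v)(x)=\int_0^x\theta(x-1)v(\theta)\,d\theta+\int_x^1x(\theta-1)v(\theta)\,d\theta .
$$

With $\psi=(\psi_\xi,\psi_z,\psi_v)$, the PIE defined by (11) is

$$
\begin{aligned}
\dot\xi&=\int_0^1\psi_\xi\,ds,\\
\partial_t(x\xi+\mathcal T_1v)&=v+7(x\xi+\mathcal T_1v)-3\int_0^1(x\psi_z+\mathcal T_1\psi_v)\,ds,\\
\partial_t\,S\Big((\xi,\xi,v)+\int_0^s\psi\,d\sigma\Big)&=-\frac1\tau S\psi(s).
\end{aligned}
$$

Identifying the histories of $z$ and $\xi$, as is done in [1], gives the PIE found there.

## VII. CONCLUSION

We have reproved the PIE representation and the stability test of [1] for linear 1D PDEs with constant delays and well-posed BCs. The proof solves the BCs once, writes each history as its starting point plus the integral of its derivative, and substitutes in the dynamics. The same argument covers coupled ODEs, several delays and spatial derivatives of any order. The input-output and interconnection formulae of [1] remain useful for assembling models, but neither result depends on them.
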